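# Iteration complexity of the generalized Peaceman-Rachford splitting method for calibrating correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Peng proved worst-case $\mathcal O(1/t)$ rates for the generalized Peaceman-Rachford splitting method (GPRSM). When calibrating correlation matrices, they observed that its speed depends strongly on the penalty parameter $\rho$. We determine this dependence for the nearest correlation matrix problem, allowing a total relaxation factor $\theta\in(0,2]$ and scalar proximal weights at most $\rho$. Let $\kappa$ be one plus the largest squared row norm of the data. From the standard starting point, the GPRSM converges linearly with time constant $\mathcal O((\rho+\kappa/\rho)/\theta)$, in every dimension and with no regularity assumption. For every $\rho$, this order is attained by suitable data and starting points. For $n\times n$ data with entries in $[-2,2]$, Higham's alternating projection method has worst-case time constant $\Theta(n)$, whereas $\rho=\sqrt n$ and $\theta\ge1$ give $\mathcal O(\sqrt n)$. When off-diagonal entries with a positive definite completion are prescribed, convergence is linear for all data and starting points if and only if their pattern is chordal. Under the bounds $|X_{ij}|\le0.1$ $(i\ne j)$ used by Zhang and Peng, it can be sublinear for every $n\ge24$.

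**Key Words:** Generalized Peaceman-Rachford splitting method; Iteration complexity; Nearest correlation matrix; Dykstra's algorithm; Chordal graph.

## 1 Introduction

Given a symmetric $n\times n$ matrix $C$, we consider the calibration model

$$\min\Big\{\tfrac12\|X-C\|^2+\tfrac12\|Y-C\|^2\ \Big|\ X-Y=0,\ X\in\mathcal X,\ Y\in\mathcal Y\Big\},\tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm and

$$\mathcal X=S^n_+,\qquad \mathcal Y=\{Y=Y^\top\mid Y_{ii}=1\ \ \forall i,\quad l_{ij}\le Y_{ij}\le h_{ij}\ \ \forall\, ij\in\mathcal G\}.\tag{1.2}$$

The graph $\mathcal G$ lists the constrained off-diagonal entries. An entry is *prescribed* if $l_{ij}=h_{ij}$. We assume $\mathcal X\cap\mathcal Y\neq\emptyset$, so that the solution is the projection $X^*$ of $C$ onto $\mathcal X\cap\mathcal Y$. If $\mathcal G$ has no edges, (1.1) is the nearest correlation matrix problem [1].

Applied to (1.1), the GPRSM of Sun and Liu [2] reads

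$$\begin{cases}
X^{k+1}=\operatorname{argmin}_{X\in\mathcal X}\{\frac12\|X-C\|^2-\langle\Lambda^k,X\rangle+\frac\rho2\|X-Y^k\|^2+\frac{\tau_1\rho}2\|X-X^k\|^2\},\\
\Lambda^{k+\frac12}=\Lambda^k-\gamma\rho(X^{k+1}-Y^k),\\
Y^{k+1}=\operatorname{argmin}_{Y\in\mathcal Y}\{\frac12\|Y-C\|^2+\langle\Lambda^{k+\frac12},Y\rangle+\frac\rho2\|\alpha X^{k+1}+(1-\alpha)Y^k-Y\|^2+\frac{\tau_2\rho}2\|Y-Y^k\|^2\},\\
\Lambda^{k+1}=\Lambda^{k+\frac12}-\rho(\alpha X^{k+1}+(1-\alpha)Y^k-Y^{k+1}).
\end{cases}\tag{1.3}$$

Throughout the paper we assume

$$\rho>0,\qquad \theta:=\alpha+\gamma\in(0,2],\qquad \tau_1,\tau_2\in[0,1].\tag{1.4}$$

The *standard start* is $(X^0,Y^0,\Lambda^0)=(C,C,0)$. The iterates depend on $\alpha$ and $\gamma$ only through $\theta$, so (1.3) is also a proximal generalized ADMM [3,4]. For $\tau_1=\tau_2=0$, it is the ADMM when $\theta=1$ and the Peaceman-Rachford method when $\theta=2$. The latter, with $\rho=1$ and the standard start, is Dykstra's algorithm [5], which is the method proposed by Higham [1].

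Zhang and Peng [6] established ergodic and nonergodic $\mathcal O(1/t)$ rates for the GPRSM. They tested it on (1.1) with $\tau_1=1$, $\tau_2=\frac12$ and the bounds $\pm0.1$, and reported that both very small and very large values of $\rho$ are harmful. This raises two questions. What is the true complexity on this model, and which $\rho$ should be used?

Several qualitative results are known. Malick [7] identified Higham's method with a dual gradient method. Qi and Sun [8] showed that the generalized dual Hessians at the solution are positive definite, which gives an asymptotic linear rate. Qi [9] proved constraint nondegeneracy for completion problems on chordal graphs. Linear convergence of the ADMM under calmness or related regularity conditions is proved in [10–12]. These rates depend on local quantities at the unknown solution. Higham's method is known to be slow on some inputs [13,14], but we know of no global linear rate for it, or for (1.3), that is explicit in the data.

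Tuning a parameter can reduce a condition number to its square root in Young's theory of over-relaxation [15], and for the ADMM when one function is both smooth and strongly convex [16]. The closest result is due to Aragón Artacho and Campoy [17], whose averaged alternating modified reflections method corresponds to (1.3) without proximal terms. They obtained the square-root improvement for two linear subspaces. Under quadratic growth alone, such an improvement is usually obtained by momentum and restarts [18].

We measure the error by

$$\mathrm{err}_t=\|X^t-X^*\|+\|Y^t-X^*\|+\rho^{-1}\min_{\Lambda^*}\|\Lambda^t-\Lambda^*\|,$$

where $\Lambda^*$ ranges over the Lagrange multipliers of (1.1). A *time constant* $T$ refers to a bound proportional to $e^{-t/T}\,\mathrm{err}_0$. We prove the following.

**(I)** For any two closed convex sets, dual quadratic growth with constant $K\ge1$ along the iteration gives the time constant $\mathcal O((\rho+K/\rho)/\theta)$. Thus the unmodified method achieves the square-root improvement at $\rho=\sqrt K$.

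**(II)** For the nearest correlation matrix and the standard start, the time constant is $\mathcal O((\rho+\kappa/\rho)/\theta)$, where
$$\kappa=1+\max_i\sum_jC_{ij}^2 .$$
For every $\rho$, there are data and starting points near the solution that attain this order. If $|C_{ij}|\le2$, $\theta\ge1$ and $\rho=\sqrt n$, then $\mathcal O(\sqrt n\log(n/\epsilon))$ eigendecompositions give accuracy $\epsilon$. This is the iteration order of short-step interior-point methods [19].

**(III)** For prescribed entries with a positive definite completion, linear convergence for all data and starting points holds exactly on chordal graphs. In view of [9,10], the new parts are a polynomial bound in the chordal case and the converse. We also construct sublinear instances of the model tested in [6].

Sect. 2 collects the basic identities. Sect. 3 proves (I) and (II), Sect. 4 proves (III), and Sect. 5 concludes.

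## 2 Preliminaries

In this section and in Sect. 3.1, $\mathcal X$ and $\mathcal Y$ are arbitrary intersecting closed convex subsets of a Euclidean space. We write $N_{\mathcal X}$ for the normal cone and $P_{\mathcal X}$ for the projection. The letter $c$ denotes positive absolute constants, which may change from line to line. We put $\eta=1/\rho$.

We assume that the closed convex set

$$\mathcal V^*=\{V\in N_{\mathcal Y}(X^*)\mid 2(C-X^*)-V\in N_{\mathcal X}(X^*)\}$$

is nonempty. By the sum rule for normal cones [20, Cor. 23.8.1], this holds if $\mathcal Y$ meets the interior of $\mathcal X$. With each $V^*\in\mathcal V^*$ we associate

$$U^*=2(C-X^*)-V^*,\qquad \Lambda^*=C-X^*-V^*,\qquad Z^*=\eta\Lambda^*-X^*.\tag{2.1}$$

These $\Lambda^*$ are the multipliers of (1.1), and the points $Z^*$ form a closed convex set $\mathcal Z^*$. The dual objective gap is

$$D(V)=\sup_{Y\in\mathcal Y}\langle V,Y-X^*\rangle+\sup_{X\in\mathcal X}\big\{\langle 2(C-X^*)-V,X-X^*\rangle-\|X-X^*\|^2\big\}.\tag{2.2}$$

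Both suprema are nonnegative, and $D$ vanishes exactly on $\mathcal V^*$.

Let $\bar X^k=X^{k+1}$ and $Z^k=\eta\Lambda^k-Y^k$. By the optimality conditions of its subproblems, (1.3) is equivalent to

$$\eta U^k=Z^k+2Y^k-\bar X^k-\eta(\bar X^k-C)-\tau_1(\bar X^k-\bar X^{k-1})\qquad(k\ge0),\tag{2.3}$$
$$\eta V^k=-Z^k-Y^k-\eta(Y^k-C)-\tau_2(Y^k-Y^{k-1})\qquad(k\ge1),\tag{2.4}$$
$$Z^{k+1}=Z^k-\theta(\bar X^k-Y^k)\qquad(k\ge0),\tag{2.5}$$

with $U^k\in N_{\mathcal X}(\bar X^k)$ and $V^k\in N_{\mathcal Y}(Y^k)$. In explicit form,

$$\bar X^k=P_{\mathcal X}\Big(\frac{Z^k+2Y^k+\eta C+\tau_1\bar X^{k-1}}{1+\eta+\tau_1}\Big),\qquad Y^k=P_{\mathcal Y}\Big(\frac{-Z^k+\eta C+\tau_2Y^{k-1}}{1+\eta+\tau_2}\Big).\tag{2.6}$$

**Remark 2.1** Take $\rho=1$, $\theta=2$, $\tau_1=\tau_2=0$ and the standard start. Put $M^k=\frac12(Z^k+2Y^k+C)$ and $\tilde M^k=\frac12(C-Z^{k+1})$. Then $M^0=C$ and

$$X^{k+1}=P_{\mathcal X}(M^k),\quad \tilde M^k=C+X^{k+1}-M^k,\quad Y^{k+1}=P_{\mathcal Y}(\tilde M^k),\quad M^{k+1}=C+Y^{k+1}-\tilde M^k.$$

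This is Dykstra's algorithm.

For a fixed $V^*\in\mathcal V^*$, define

$$x_k=\bar X^k-X^*,\quad y_k=Y^k-X^*,\quad z_k=Z^k-Z^*,\quad u_k=\eta(U^k-U^*),\quad v_k=\eta(V^k-V^*),$$

and $r_k=x_k-y_k$. Since the starred quantities satisfy (2.3)–(2.5), we have

$$\begin{aligned}
u_k&=z_k+2y_k-(1+\eta)x_k-\tau_1(x_k-x_{k-1}),\\
v_k&=-z_k-(1+\eta)y_k-\tau_2(y_k-y_{k-1}),\\
z_{k+1}&=z_k-\theta r_k .
\end{aligned}\tag{2.7}$$

Monotonicity of normal cones gives $\langle x_k,u_k\rangle\ge0$ and $\langle y_k,v_k\rangle\ge0$. For $k\ge1$ we set

$$\mu_k=\langle x_k,u_k\rangle+\langle y_k,v_k\rangle,\qquad E_k=\tfrac1\theta\|z_k\|^2+\tau_1\|x_{k-1}\|^2+\tau_2\|y_{k-1}\|^2 .$$

The next lemma is the computation behind the usual contraction estimates (cf. [4,6]). We state it for arbitrary vectors because we shall also apply it to single rows.

**Lemma 2.1** If $a=z+2y-x-\tau_1(x-x')$, $b=-z-y-\tau_2(y-y')$ and $z^+=z-\theta(x-y)$, then

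$$\begin{aligned}&\big(\tfrac1\theta\|z\|^2+\tau_1\|x'\|^2+\tau_2\|y'\|^2\big)-\big(\tfrac1\theta\|z^+\|^2+\tau_1\|x\|^2+\tau_2\|y\|^2\big)\\&\qquad=2\langle x,a\rangle+2\langle y,b\rangle+(2-\theta)\|x-y\|^2+\tau_1\|x-x'\|^2+\tau_2\|y-y'\|^2 .\end{aligned}$$

**Proof** With $r=x-y$, we have $\frac1\theta(\|z\|^2-\|z^+\|^2)=2\langle z,r\rangle-\theta\|r\|^2$ and
$$\langle x,a\rangle+\langle y,b\rangle=\langle z,r\rangle-\|r\|^2-\tau_1\langle x,x-x'\rangle-\tau_2\langle y,y-y'\rangle .$$
Now use $2\langle x,x-x'\rangle=\|x\|^2-\|x'\|^2+\|x-x'\|^2$ and the same identity for $y$. ∎

**Lemma 2.2** For every $V^*\in\mathcal V^*$ and $k\ge1$,

$$E_k-E_{k+1}\ge2\eta(\|x_k\|^2+\|y_k\|^2)+2\mu_k+\tau_1\|x_k-x_{k-1}\|^2+\tau_2\|y_k-y_{k-1}\|^2,\tag{2.8}$$
$$\|x_k\|+\|y_k\|+\|z_k\|+\|u_k\|+\|v_k\|\le c\sqrt{E_k},\qquad \mathrm{err}_{k+1}\le c\sqrt{E_k}.\tag{2.9}$$

If $\Lambda^*$ attains the minimum in $\mathrm{err}_0$, then $E_1\le c\,\mathrm{err}_0^2/\theta$.

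**Proof** Inequality (2.8) follows from Lemma 2.1 with $a=u_k+\eta x_k$ and $b=v_k+\eta y_k$. Next, (2.7) gives
$$(1+\eta+\tau_2)y_k+v_k=-z_k+\tau_2y_{k-1},\qquad (1+\eta+\tau_1)x_k+u_k=z_k+2y_k+\tau_1x_{k-1}.$$
In each equation the two terms on the left have a nonnegative inner product, so neither is longer than the right-hand side. This proves the first part of (2.9). The second follows from $\eta(\Lambda^k-\Lambda^*)=z_k+y_k$ and $E_{k+1}\le E_k$. For $k=0$, the equation for $x_k$ gives $\|x_0\|\le c\,\mathrm{err}_0$. Hence $\|z_1\|\le c\,\mathrm{err}_0$, which proves the last assertion. ∎

## 3 Worst-case iteration complexity of the GPRSM (1.3)

### 3.1 A square-root improvement under dual quadratic growth

In this subsection we assume that, for some $K\ge1$,

$$\operatorname{dist}^2(V,\mathcal V^*)\le K\,D(V)\qquad\forall\,V\in\operatorname{conv}\{V^k\mid k\ge2\}.\tag{3.1}$$

We study a window of $T$ consecutive indices, all at least 2, and relabel them $1,\dots,T$. A hat denotes the average over the window. Put

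$$\omega=\rho+\frac K\rho,\quad \varepsilon=\sqrt{\frac{\omega}{\theta T}},\quad E=E_1,\quad Q=\sum_{k=1}^T(\|x_k\|^2+\|y_k\|^2),\quad q=\frac1T\sum_{k=1}^T(\|x_k\|+\|y_k\|),$$

and take $T$ large enough that $\varepsilon\le1$. By (2.8),

$$\eta Q+\sum_{k=1}^T\mu_k\le\tfrac12(E-E_{T+1}).\tag{3.2}$$

The Cauchy–Schwarz inequality and $\rho(1+\eta)^2\le2\omega$ then give

$$q\le\sqrt{\rho E/T},\qquad(1+\eta)q\le\varepsilon\sqrt{2\theta E}.\tag{3.3}$$

Since $E_k$ is nonincreasing, we also have

$$\|z_k\|\le\sqrt{\theta E},\qquad\tau_1\|x_{k-1}\|\le\sqrt E,\qquad\tau_2\|y_{k-1}\|\le\sqrt E\qquad(1\le k\le T+1).\tag{3.4}$$

We first prove an ergodic estimate.

**Lemma 3.1** $D(\hat V)\le c\rho E/T$.

**Proof** For $X\in\mathcal X$ and $Y\in\mathcal Y$, the normal cone inequalities give
$$\langle U^k,X-X^*\rangle\le\langle U^k,x_k\rangle\le\rho\langle u_k,x_k\rangle,\qquad\langle V^k,Y-X^*\rangle\le\rho\langle v_k,y_k\rangle .$$
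Since $2(C-X^*)-\hat V=\hat U-\rho(\hat u+\hat v)$, definition (2.2) yields
$$D(\hat V)\le\frac\rho T\sum_{k=1}^T\mu_k+\frac{\rho^2}4\|\hat u+\hat v\|^2 .$$
Let $p_k=z_k/\theta-\tau_1x_{k-1}-\tau_2y_{k-1}$. Then $\|p_k\|\le c\sqrt{E/\theta}$ by (3.4), and (2.7) gives
$$u_k+v_k=p_{k+1}-p_k-\eta(x_k+y_k).$$
Hence $\rho^2\|\hat u+\hat v\|^2\le c\rho^2E/(\theta T^2)+2q^2$. The assertion follows from (3.2), (3.3) and $\rho\le\theta T$. ∎

A small average does not by itself exclude large oscillations. The next lemma controls them by comparing all pairs of iterates in the window. It plays the role of the virial identity for a damped oscillator.

**Lemma 3.2** $E_{T+1}\le\frac13E+\frac2{3\theta}\langle z_{T+1},\hat z\rangle+c\varepsilon E$.

**Proof** For any $j$ and $k$,
$$\rho\langle x_j,u_k\rangle\le\langle x_k,U^k\rangle+\langle x_j,-U^*\rangle .$$
Both terms on the right are nonnegative, and for $j=k$ their sum is $\rho\langle x_k,u_k\rangle$. The same holds for $y$ and $v$. Therefore

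$$\sum_{1\le k\le j\le T}\big(\langle x_j,u_k\rangle+\langle y_j,v_k\rangle\big)\le T\sum_{k=1}^T\mu_k .\tag{3.5}$$

By (2.7), the summand on the left equals
$$\langle r_j,z_k+y_k\rangle-\langle x_j,r_k\rangle-\eta\big(\langle x_j,x_k\rangle+\langle y_j,y_k\rangle\big)-\tau_1\langle x_j,x_k-x_{k-1}\rangle-\tau_2\langle y_j,y_k-y_{k-1}\rangle .$$
We use the relations
$$\sum_{j=k}^Tr_j=\frac{z_k-z_{T+1}}\theta,\qquad\sum_{k=1}^jr_k=\frac{z_1-z_{j+1}}\theta,\qquad\sum_{k\le j}\big(\langle x_j,x_k\rangle+\langle y_j,y_k\rangle\big)\le TQ .$$
They show that the left side of (3.5) is at least
$$\frac1\theta\sum_{k=1}^T\|z_k\|^2-\frac T\theta\langle z_{T+1},\hat z\rangle-\eta TQ+R,$$
where
$$R=\sum_{k=1}^T\Big[\Big\langle y_k,\frac{z_k-z_{T+1}}\theta-\tau_2(y_k-y_0)\Big\rangle-\Big\langle x_k,\frac{z_1-z_{k+1}}\theta+\tau_1(x_k-x_0)\Big\rangle\Big].$$
By (3.3) and (3.4), $|R|\le cTq\sqrt{E/\theta}\le cT\varepsilon E$. Dividing by $T$ and using (3.2), we get
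$$\frac1{\theta T}\sum_{k=1}^T\|z_k\|^2\le\frac1\theta\langle z_{T+1},\hat z\rangle+\frac12(E-E_{T+1})+c\varepsilon E .$$
On the other hand,
$$E_{T+1}\le\frac1T\sum_{k=1}^TE_k\le\frac1{\theta T}\sum_{k=1}^T\|z_k\|^2+\frac{E+Q}T,$$
and $(E+Q)/T\le\omega E/T\le2\varepsilon^2E$. Combining the last two displays proves the lemma. ∎

**Theorem 3.1** Let $\mathcal X,\mathcal Y$ be closed convex sets with $\mathcal V^*\ne\emptyset$, and assume (1.4) and (3.1). Then

$$\mathrm{err}_t\le\frac c{\sqrt\theta}\exp\Big(-\frac{\theta t}{c(\rho+K/\rho)}\Big)\,\mathrm{err}_0\qquad\forall\,t\ge2 .$$

**Proof** Let $E_k^*$ be the minimum of $E_k$ over all multipliers. In a given window, choose $V^*$ so that $Z^*=P_{\mathcal Z^*}(Z^{T+1})$. Then $E_{T+1}=E^*_{T+1}$.

Let $V'=P_{\mathcal V^*}(\hat V)$, with associated point $Z'\in\mathcal Z^*$. By (3.1) and Lemma 3.1,
$$\eta^2\|\hat V-V'\|^2\le\frac{cKE}{\rho T}\le c\varepsilon^2\theta E .$$
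Averaging the second equation of (2.7) gives
$$\hat z=(Z'-Z^*)-\eta(\hat V-V')-(1+\eta)\hat y-\tau_2\frac{y_T-y_0}T .$$
By the previous bound, (3.3), (3.4) and $1/T\le\varepsilon\sqrt\theta$, each of the last three terms has norm at most $c\varepsilon\sqrt{\theta E}$. Moreover, $\langle z_{T+1},Z'-Z^*\rangle\le0$ by the choice of $Z^*$. Thus $\langle z_{T+1},\hat z\rangle\le c\varepsilon\theta E$. If $T=\lceil c_0\omega/\theta\rceil$ with a sufficiently large absolute constant $c_0$, Lemma 3.2 gives
$$2E^*_{T+1}\le E .$$

It remains to compare $E$ with $E_1^*$. Let $Z^\circ=P_{\mathcal Z^*}(Z^1)$. We have
$$\|Z^{T+1}-Z^\circ\|^2\ge\|Z^{T+1}-Z^*\|^2+\|Z^*-Z^\circ\|^2 .$$
Applying (2.8) with the reference point $Z^\circ$, we obtain $\frac1\theta\|Z^*-Z^\circ\|^2\le E_1^*-E_{T+1}^*$. The triangle inequality now gives
$$\sqrt{2E^*_{T+1}}\le\sqrt E\le\sqrt{E_1^*}+\sqrt{E_1^*-E^*_{T+1}} .$$
This forces $E^*_{T+1}\le\frac89E_1^*$. We apply this to consecutive windows and use Lemma 2.2. ∎

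### 3.2 A dimension-free rate for the nearest correlation matrix

We now take the sets (1.2) with $\mathcal G$ empty. The identity matrix lies in $\mathcal Y$ and in the interior of $\mathcal X$, so $\mathcal V^*\neq\emptyset$. The matrices $V^k$ and $V^*$ are diagonal, and

$$U^k\preceq0,\qquad \bar X^kU^k=0,\qquad S:=-U^*\succeq0,\qquad SX^*=0 .\tag{3.6}$$

Write $M_i$ for the $i$-th row of $M$ and $\|M\|_{\rm row}=\max_i\|M_i\|$, so that $\kappa=1+\|C\|_{\rm row}^2$.

We first establish quadratic growth on a region defined entrywise. The test matrix is a diagonal rescaling of $X^*$, the operation commonly used to restore a unit diagonal [21].

**Lemma 3.3** We have $\|X^*\|_{\rm row}^2\le\kappa$ and $|V^*_{ii}|\le4\kappa$. If $L\ge20\kappa$ and $V$ is diagonal with $\max_i|V_{ii}-V^*_{ii}|\le L$, then $\|V-V^*\|^2\le2L\,D(V)$.

**Proof** Since $S=2(X^*-C)+V^*$, the equation $(SX^*)_{ii}=0$ reads $S_{ii}=2\sum_{j\ne i}X^*_{ij}(C_{ij}-X^*_{ij})$. Hence
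$$S_{ii}+\sum_{j\ne i}(X^*_{ij})^2+\sum_{j\ne i}(C_{ij}-X^*_{ij})^2=\sum_{j\ne i}C_{ij}^2\le\kappa-1 .$$
As $S_{ii}\ge0$, this gives
$$\|X^*_i\|^2\le\kappa,\qquad |V^*_{ii}|=|S_{ii}-2+2C_{ii}|\le4\kappa,\qquad\sum_j|S_{ij}X^*_{ij}|\le\kappa .$$

Let $H=V-V^*=L\Delta$, where $\Delta=\operatorname{Diag}(d)$ and $|d_i|\le1$. In the second supremum of (2.2), take $X=(I-\Delta)X^*(I-\Delta)$. The matrix $x=X-X^*$ has entries $X^*_{ij}(d_id_j-d_i-d_j)$. Therefore
$$-\langle H,x\rangle=L\sum_id_i^2(2-d_i)\ge L\|d\|^2,\qquad\|x\|^2\le\tfrac92\sum_{i,j}(X^*_{ij})^2(d_i^2+d_j^2)\le9\kappa\|d\|^2 .$$
Because $SX^*=0$, we also have $\langle S,x\rangle=\sum_{i,j}S_{ij}X^*_{ij}d_id_j\le\kappa\|d\|^2$. It follows that
$$D(V)\ge-\langle H+S,x\rangle-\|x\|^2\ge(L-10\kappa)\|d\|^2\ge\frac{\|H\|^2}{2L}.\qquad∎$$

We must show that the iterates remain in such a region. The Frobenius estimate (2.9) would lose a factor $\sqrt n$. We avoid this loss by using $\bar X^kU^k=0$, which says that *each row* of $\bar X^k$ is orthogonal to the corresponding row of $U^k$. Put

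$$\beta=\rho+\frac\kappa\rho+\|X^0\|_{\rm row}+\|Y^0\|_{\rm row}+\frac1\rho\|\Lambda^0\|_{\rm row}.\tag{3.7}$$

Then $\beta\ge2\sqrt\kappa\ge2$, $\eta\kappa\le\beta$ and $\rho(1+\eta)^2\le2\beta$.

**Lemma 3.4** $|V^k_{ii}|\le c\rho\beta$ for all $i$ and all $k\ge2$.

**Proof** Fix $i$, and for $k\ge2$ define
$$\mathcal E_k=\tfrac1\theta\|Z^k_i\|^2+\tau_1\|\bar X^{k-1}_i\|^2+\tau_2\|Y^{k-1}_i\|^2,$$
$$\nu=\eta V^k_{ii},\qquad m=(1+\eta)(\|\bar X^k_i\|+\|Y^k_i\|),\qquad g=\|Y^k_i-Y^{k-1}_i\| .$$
Apply Lemma 2.1 to the $i$-th rows of (2.3)–(2.5), with $a=\eta(U^k_i+\bar X^k_i-C_i)$ and $b=\eta(V^k_i+Y^k_i-C_i)$. Since $\langle\bar X^k_i,U^k_i\rangle=0$ and $\langle Y^k_i,V^k_i\rangle=V^k_{ii}$, we get

$$\begin{aligned}\mathcal E_k-\mathcal E_{k+1}&\ge\eta\big(\|\bar X^k_i\|^2+\|Y^k_i\|^2-2\|C_i\|^2\big)+2\nu+\tau_2g^2\\&\ge\frac{m^2}{4\beta}-2\beta+2\nu+\tau_2g^2 .\end{aligned}\tag{3.8}$$

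Next, add the $(i,i)$ entries of (2.3) and (2.4). Using $U^k_{ii}\le0$, $\bar X^{k-1}_{ii}\ge0$ and $Y^k_{ii}=Y^{k-1}_{ii}=1$, we obtain
$$\nu\ge-(2+\eta)\bar X^k_{ii}-\eta(1+2|C_{ii}|)\ge-2m-2\beta .$$
Thus $\nu\ge|\nu|-4m-4\beta$. We insert this in (3.8), together with $m^2/(4\beta)\ge9m-81\beta$ and $\tau_2g^2\ge\tau_2g-1$. The result is
$$\mathcal E_k-\mathcal E_{k+1}\ge m+|\nu|+\tau_2g-92\beta .$$

Suppose that $\mathcal E_{k+1}>\mathcal E_k$. Then $m+|\nu|+\tau_2g<92\beta$. The $i$-th row of (2.4) gives $\|Z^k_i\|\le93\beta$, and (2.5) gives $\|Z^{k+1}_i\|\le93\beta+2m$. So in this case $\mathcal E_{k+1}\le c\beta^2/\theta$. By induction,
$$\mathcal E_k\le\max\{\mathcal E_2,\ c\beta^2/\theta\}\qquad\forall\,k\ge2 .$$

To bound $\mathcal E_2$, note that $P_{\mathcal X}(M)^2\preceq M^2$, so $P_{\mathcal X}$ increases no row norm. The projection $P_{\mathcal Y}$ increases a row norm by at most 1. Two iterations of (2.5)–(2.6) therefore give $\mathcal E_2\le c\beta^2/\theta$. Consequently $\|Z^k_i\|\le c\beta$ for all $k\ge2$, and (2.4) yields $|\nu|=|Z^k_{ii}+1+\eta(1-C_{ii})|\le c\beta$. ∎

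**Theorem 3.2** Let $\mathcal G$ be empty, let $C$ be any symmetric matrix, and assume (1.4). For every symmetric starting point, with $\beta$ given by (3.7),

$$\mathrm{err}_t\le\frac c{\sqrt\theta}\exp\Big(-\frac{\theta t}{c\beta}\Big)\,\mathrm{err}_0\quad\forall\,t\ge2,\qquad \mathrm{err}_0\le c\sqrt n\,\beta .$$

For the standard start, $\beta\le2(\rho+\kappa/\rho)$.

**Proof** By Lemmas 3.3 and 3.4, and since $\kappa\le\rho\beta$, condition (3.1) holds with $K=c\rho\beta$. Theorem 3.1 gives the first inequality. Lemma 3.3 gives $\|X^*\|_{\rm row}\le\sqrt\kappa$ and $\|\Lambda^*\|_{\rm row}\le6\kappa$, which imply the second. The last assertion follows from $2\|C\|_{\rm row}\le2\sqrt\kappa\le\rho+\kappa/\rho$. ∎

For $\theta\ge1$ and the standard start, the computable choice $\rho=\sqrt\kappa$ therefore gives $\mathrm{err}_t\le\epsilon\le\frac12$ after $\mathcal O(\sqrt\kappa\log(n\kappa/\epsilon))$ iterations. By Remark 2.1, Higham's method needs $\mathcal O(\kappa\log(n\kappa/\epsilon))$. If $|C_{ij}|\le2$, then $\kappa\le4n+1$.

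### 3.3 Sharpness of the rate

Let $J_m$ be the $m\times m$ matrix of ones.

**Theorem 3.3** Let $\mathcal G$ be empty, $m\ge256$ and $C=(2J_m-I_m)\oplus I_2$, so that $\kappa=4m-2$. For all parameters satisfying (1.4), there are starting points arbitrarily close to $(X^*,X^*,\Lambda^*)$, and hence with $\beta\le c(\rho+\kappa/\rho)$, for which

$$\limsup_{t\to\infty}\big(\|X^t-X^*\|+\|Y^t-X^*\|\big)^{1/t}\ge1-\frac{8\theta}{\rho+m/\rho}.$$

**Proof** The optimality conditions hold with
$$X^*=J_m\oplus I_2,\qquad U^*=-2(mI_m-J_m)\oplus0,\qquad V^*=2(m-1)I_m\oplus0 .$$
We use two pairs of unit matrices $e,f$, and write $\chi=\langle e,f\rangle$:

(a) $e$ and $f$ are positive multiples of $J_m\oplus0$ and $(J_m-I_m)\oplus0$, so that $\chi^2=1-1/m$;

(b) $e=f$ is supported on the off-diagonal entries of the last block, so that $\chi=1$.

In either case, consider a solution of (2.7) with
$$x_k\in\mathbb Re,\qquad y_k\in\mathbb Rf,\qquad z_k\in\operatorname{span}\{e,f\},\qquad u_k\perp e,\qquad v_k\perp f .$$
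It is bounded by the proof of Lemma 2.2. In case (a), $u_k$ is a multiple of $U^*$ and $v_k$ is diagonal. In case (b), both vanish. So, after multiplication by a small constant, the normal cone inclusions hold for all $k$, and the solution is the error sequence of an orbit of (1.3).

We look for such solutions among the real parts of
$$(x_k,y_k,z_k)=\zeta^k\big(\xi e,\ \xi'f,\ w(\xi e-\xi'f)\big),\qquad\zeta=1-\theta/w,\quad w\in\mathbb C\setminus\{0,\theta\}.$$
The third equation of (2.7) holds automatically. With $A_i=w-1-\eta+\tau_i\theta/(w-\theta)$, the orthogonality conditions become
$$A_1\xi=\chi(w-2)\xi',\qquad A_2\xi'=\chi w\xi .$$
They have a nonzero solution when $w$ is a root of
$$\varphi(w)=\prod_{i=1}^2\big[(w-1-\eta)(w-\theta)+\tau_i\theta\big]-\chi^2w(w-2)(w-\theta)^2 .$$

In case (a),
$$\varphi(w)=\frac1mw^4-\Big(2\eta+\frac{2+2\theta}m\Big)w^3+\cdots .$$
The four roots sum to at least $2m\eta$, so one of them satisfies $|w|\ge m/(2\rho)$. In case (b),
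$$\varphi(w)=-2\eta w^3+\big[(1+\eta)^2+\theta(4\eta+\tau_1+\tau_2)\big]w^2+\cdots,$$
so one root satisfies $|w|\ge\rho/6$.

In one of the two cases we therefore have a root with $|w|\ge(\rho+m/\rho)/8\ge4$. For a suitable phase of $(\xi,\xi')$, the upper limit in the theorem equals $|\zeta|\ge1-\theta/|w|$. ∎

**Remark 3.1** For Higham's method the order is attained from the standard start. Let $C=2J_n-I_n$ with $n\ge2$. Induction in Remark 2.1 gives $M^k=C+\xi_kI_n$, where $\xi_0=0$ and $\xi_{k+1}=\xi_k+1-(2n-1+\xi_k)/n$. Hence
$$X^t=\big(1+(1-1/n)^t\big)J_n .$$
Together with Theorem 3.2, this shows that its worst-case time constant over $|C_{ij}|\le2$ is $\Theta(n)$.

## 4 Calibration with constraints on the off-diagonal entries

We now allow a general graph in (1.2). Relations (3.6) remain valid. Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and on the edges of $\mathcal G$. It contains every normal cone of $\mathcal Y$.

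A graph is *chordal* if it has no induced cycle of length at least 4. We use two classical facts about such graphs (see [22]).

- The vertices can be ordered so that the earlier neighbours of each vertex form a clique.
- If a partial symmetric matrix is specified on the diagonal and the edges, and all its clique submatrices are positive semidefinite, then it has a positive semidefinite completion.

### 4.1 Polynomial complexity for chordal patterns

The following lemma is a quantitative form of the nondegeneracy proved by Qi [9].

**Lemma 4.1** Let $\mathcal G$ be chordal, and let $X^*$ be a correlation matrix whose clique submatrices are all $\succeq\sigma I$, with $\sigma>0$. Then
$$\operatorname{tr}(HX^*H)\ge\frac{\sigma^2}{16n^3}\|H\|^2\qquad\forall\,H\in\mathcal L .$$

**Proof** Write $X^*_{ab}=\langle g_a,g_b\rangle$ with unit vectors $g_a$, and order the vertices as above. Let $\mathcal N_i$ be the set of earlier neighbours of $i$, and let $\mathcal K_i=\mathcal N_i\cup\{i\}$. If $\mathcal N_i\ne\emptyset$, its last element $\pi(i)$ satisfies $\mathcal N_i\subseteq\mathcal K_{\pi(i)}$.

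Let $G_i$ be the matrix with columns $g_a$, $a\in\mathcal K_i$, and let $G_i^\dagger$ be its pseudoinverse. The symmetric matrix $B_i=(G_i^\dagger)^\top H_{\mathcal K_i\mathcal K_i}G_i^\dagger$ satisfies
$$g_a^\top B_ig_b=H_{ab}\quad(a,b\in\mathcal K_i),\qquad\|B_i\|\le\|H\|/\sigma .$$

We define skew-symmetric matrices $\Omega_i$ recursively. If $\mathcal N_i=\emptyset$, put $\Omega_i=0$. Otherwise, let $P$ be the orthogonal projector onto $\operatorname{span}\{g_a\mid a\in\mathcal N_i\}$, let $F=B_{\pi(i)}-B_i$, and put
$$\Omega_i=\Omega_{\pi(i)}+FP-PF .$$
Since $PFP=0$, we have $(B_i+\Omega_i)g_a=(B_{\pi(i)}+\Omega_{\pi(i)})g_a$ for $a\in\mathcal N_i$.

Let $w_i=(B_i+\Omega_i)g_i$, so that $\|w_i\|\le4n\|H\|/\sigma$. By induction, $w_a=(B_i+\Omega_i)g_a$ for all $a\in\mathcal K_i$. Hence $\langle w_a,g_b\rangle+\langle g_a,w_b\rangle=2H_{ab}$ on the diagonal and on every edge. It follows that
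$$\|H\|^2=\sum_a\Big\langle w_a,\sum_bH_{ab}g_b\Big\rangle\le\frac{4n^{3/2}\|H\|}\sigma\sqrt{\operatorname{tr}(HX^*H)} .\qquad∎$$

**Theorem 4.1** Assume (1.4). Let $\mathcal G$ be chordal, and suppose that every clique submatrix of the solution $X^*$ is $\succeq\sigma I$, with $\sigma>0$. Then (1.3) converges linearly from every starting point. If moreover $|C_{ij}|\le2$, $\theta\ge1$ and the start is standard, then

$$\mathrm{err}_t\le c\,e^{-t/T}\,\mathrm{err}_0\quad\forall\,t\ge2,\qquad T=c\Big(\rho+\frac{n^4}{\sigma^2}+\frac{n^5}{\rho\sigma^3}\Big).$$

**Proof** Apply the completion theorem to the entries of $X^*-\sigma I$ on the pattern. We obtain $X^\circ\in\mathcal Y$ with $X^\circ\succeq\sigma I$, so $\mathcal V^*\ne\emptyset$. Choose the multiplier that attains the minimum in $\mathrm{err}_0$.

Let $V\in\operatorname{conv}\{V^k\mid k\ge2\}$ and $H=V-V^*\in\mathcal L$. By Lemma 2.2,
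$$\|H\|+\|S\|+9n\le L:=c\rho\,\theta^{-1/2}\mathrm{err}_0+\|S\|+9n .$$
Put $\psi=\operatorname{tr}(HX^*H)$ and $x=(I-H/L)X^*(I-H/L)-X^*$. Using $SX^*=0$ and $X^*\preceq nI$, we find
$$-\langle H,x\rangle\ge\frac{2\psi}L-\frac{\|H\|\psi}{L^2},\qquad\langle S,x\rangle\le\frac{\|S\|\psi}{L^2},\qquad\|x\|^2\le\frac{9\|X^*H\|^2}{L^2}\le\frac{9n\psi}{L^2}.$$
Thus $D(V)\ge\psi/L$. By Lemma 4.1, (3.1) holds with $K=16n^3L/\sigma^2$, and Theorem 3.1 gives linear convergence.

If $|C_{ij}|\le2$, then
$$\sigma\operatorname{tr}S\le\langle S,X^\circ-X^*\rangle\le2\langle X^*-C,X^\circ-X^*\rangle\le12n^2 .$$
Since $\Lambda^*=X^*-C-S$ and $\sigma\le1$, the standard start and $\theta\ge1$ give $L\le c(\rho n+n^2/\sigma)$. The stated value of $T$ follows. ∎

The hypothesis on $X^*$ can often be checked in advance. It holds if all constrained entries are prescribed and admit a completion $\succeq\sigma I$. By Gershgorin's theorem, it also holds with $\sigma=0.1$ for the bounds $\pm0.1$ on a chordal graph whose cliques have at most 10 vertices. We do not claim that the exponents in Theorem 4.1 are sharp.

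### 4.2 Sublinear convergence

For completion problems without a positive definite solution, degeneracy on nonchordal graphs has been studied through stress matrices, that is, matrices $H\in\mathcal L$ with $HX^*=0$; see [23]. Our examples are strictly feasible, and their slow convergence is caused by an indefinite stress matrix.

**Lemma 4.2** Let $X^*\in\mathcal X\cap\mathcal Y$. Let $\mathcal L_0$ be the space of symmetric matrices supported on the diagonal and on the edges where $X^*$ attains a bound. Suppose that $\{H\in\mathcal L_0\mid HX^*=0\}$ is spanned by one indefinite matrix $W$.

Then there are matrices $C$, arbitrarily close to $X^*$, for which (1.1) has the solution $X^*$ and a unique multiplier $\Lambda^*$, and the following holds. For all parameters satisfying (1.4), there is a nonempty open set of starting points with

$$\liminf_{t\to\infty}\sqrt t\,\|\Lambda^t-\Lambda^*\|>0,\qquad\sum_t\|X^t-X^*\|=\infty .\tag{4.1}$$

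**Proof** *The data.* Normalize $\|W\|=1$. Since $W$ is indefinite, its range contains a unit vector $p$ with $p^\top Wp=0$. Then $Wp\neq0$ and $p\in\ker X^*$. Let $P_0$ be the orthogonal projector onto $\ker X^*$, and let $\Pi=P_0-pp^\top$.

Take $U^*=-\epsilon\Pi$ with a small $\epsilon>0$. Take a small $V^*\in N_{\mathcal Y}(X^*)$ that is nonzero on every active edge with $l_{ij}<h_{ij}$. For $C=X^*+\frac12(U^*+V^*)$, the solution is $X^*$ and $V^*\in\mathcal V^*$.

Any other multiplier replaces $U^*$ by $U^*+sW\preceq0$ for some $s$. As $p^\top(U^*+sW)p=0$, semidefiniteness forces $(U^*+sW)p=sWp=0$. Thus

$$U^*+sW\preceq0\ \Longrightarrow\ s=0,\tag{4.2}$$

and the multiplier is unique.

*Two estimates.* Below, $E_1$ is small, and the constants in $\mathcal O(\cdot)$ depend on the data and parameters but not on $k$ or the start. By Lemma 2.2, $(Y^k,V^k)$ stays close to $(X^*,V^*)$ for $k\ge1$. So the active bounds remain active and the inactive ones remain inactive, which means that $y_k\perp\mathcal L_0$ and $v_k\in\mathcal L_0$. Put
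$$s_k=\langle W,z_k\rangle,\qquad F_k=E_k-s_k^2/\theta\ge0,\qquad\delta_k=E_k-E_{k+1}.$$

From $W=\Pi WP_0+pp^\top W\Pi$ we get $|\langle W,x_k\rangle|\le2\|P_0x_k\Pi\|$. From $P_0\bar X^k=P_0x_k$ and $\bar X^kU^k=0$ we get $\epsilon P_0x_k\Pi=\rho P_0x_ku_k$. Hence

$$|s_{k+1}-s_k|=\theta|\langle W,x_k\rangle|=\mathcal O\big(\|x_k\|\sqrt{E_k}\big).\tag{4.3}$$

By (2.7) and (2.8), the matrices $x_k$, $y_k$, $u_k+v_k$ and $z_{k+1}+v_k$ are all $\mathcal O(\sqrt{\delta_k})$. Since $\rho X^*u_k=X^*U^k=-x_kU^k$, also $X^*v_k=\mathcal O(\sqrt{\delta_k})$. The kernel of $H\mapsto X^*H$ on $\mathcal L_0$ is $\mathbb RW$. So $v_k$, and with it $z_{k+1}$, lies within $\mathcal O(\sqrt{\delta_k})$ of $\mathbb RW$. This shows that $F_{k+1}=\mathcal O(\delta_k)$.

Moreover, (4.3) gives $F_{k+1}-F_k=-\delta_k+\mathcal O(E_k\sqrt{\delta_k})$. By Young's inequality, there are constants $a,b>0$ with

$$F_{k+1}+\tfrac12\delta_k\le F_k+aE_k^2,\qquad\tfrac12\delta_k\ge bF_{k+1}.\tag{4.4}$$

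*An invariant region.* Fix $B>a/b$. If $F_k\le BE_k^2$, then (4.4) gives
$$F_{k+1}\le\frac{B+a}{1+b}E_k^2,\qquad E_{k+1}\ge E_k-2(B+a)E_k^2 .$$
Because $(B+a)/(1+b)<B$, it follows that $F_{k+1}\le BE_{k+1}^2$, provided $E_1$ is small enough.

So suppose that $E_1>0$ is small and $F_1<BE_1^2$. Then, for all $k$,
$$\frac1{E_{k+1}}\le\frac1{E_k}+4(B+a),\qquad s_k^2\ge\frac\theta2E_k .$$
Since $s_k=\eta\langle W,\Lambda^k-\Lambda^*\rangle$, the first assertion of (4.1) follows.

By (4.3), we now have $s_{k+1}=s_k(1+\mathcal O(\|x_k\|))$ with $s_k\neq0$. If $\sum_k\|x_k\|$ were finite, $s_k$ would converge to some $s\ne0$. As $\delta_k\to0$, we would get $z_k\to sW$ and $u_k\to sW$. Then $U^*+\rho sW\preceq0$, contrary to (4.2). This proves the second assertion.

*The starting points.* The conditions on $E_1$ and $F_1$ define an open set of starts. To see that it is nonempty, take $X^0=Y^0=X^*$ and $\Lambda^0=\Lambda^*+\rho sW$ with a small $s\neq0$. By (2.6),
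$$x_0=\frac{P_{\mathcal X}(sW-\eta\epsilon\Pi)}{1+\eta+\tau_1}.$$
On $\ker X^*$, the largest eigenvalue of $-\eta\epsilon\Pi$ is a simple zero with eigenvector $p$. Since $p^\top Wp=0$, we have $x_0=\mathcal O(s^2)$. Thus $F_1=\mathcal O(s^4)$ and $E_1=(1+o(1))s^2/\theta$. It suffices to choose $B$ large and then $s$ small. ∎

**Theorem 4.2** Fix a graph $\mathcal G$ and parameters satisfying (1.4). The following are equivalent.

(I). $\mathcal G$ is chordal.

(II). The iterates $X^t$ converge linearly for every $C$, every starting point, and every prescription of the entries on $\mathcal G$ for which $\mathcal Y$ contains a positive definite matrix.

If $\mathcal G$ is not chordal, one such instance satisfies (4.1) on a nonempty open set of starting points.

**Proof** Theorem 4.1 shows that (I) implies (II).

Conversely, let $1,\dots,\ell$ be an induced cycle with $\ell\ge4$. Choose unit vectors $g_1,\dots,g_\ell\in\mathbb R^2$ such that $g_1=g_3$ and cyclically consecutive vectors are linearly independent. Let $X^*$ be the direct sum of their Gram matrix and $I_{n-\ell}$, and prescribe its entries on $\mathcal G$.

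A matrix $H\in\mathcal L$ satisfies $HX^*=0$ exactly when it is supported on the cycle and
$$H_{j,j-1}g_{j-1}+H_{jj}g_j+H_{j,j+1}g_{j+1}=0\qquad(j\bmod\ell).$$
The components orthogonal to $g_j$ say that $H_{j,j+1}\det(g_j,g_{j+1})$ does not depend on $j$. The components along $g_j$ determine $H_{jj}$. So the solutions form a line $\mathbb RW$, with $W_{12}\ne0$. The equation for $j=2$ gives $W_{22}=0$, so $W$ is indefinite.

If the affine set $\mathcal Y$ contained no positive definite matrix, separation would give a nonzero $H\in\mathcal L$ with $H\succeq0$ and $\langle H,X^*\rangle\le0$. Then $HX^*=0$, which is impossible because $W$ is indefinite. Lemma 4.2 completes the proof. ∎

Finally, we return to the model tested in [6].

**Theorem 4.3** Let $n\ge24$, and let $\mathcal Y$ impose $|Y_{ij}|\le0.1$ for all $i\ne j$. There is a matrix $C$, with $C_{ii}\in(0,2)$ and $C_{ij}\in(-1,1)$ for $i\neq j$, such that for all parameters satisfying (1.4), the relations (4.1) hold on a nonempty open set of starting points.

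**Proof** Let
$$B=\tfrac1{11}(12I_{12}-J_{12}),\qquad R=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes J_3,\qquad X^*=\begin{pmatrix}B&0.1R\\0.1R&B\end{pmatrix}\oplus I_{n-24}.$$
Both $B$ and $R$ annihilate the vector of ones. On its orthogonal complement, $B=\frac{12}{11}I$, while $0.1R$ has spectral norm $0.6\sqrt2<1$. Hence $X^*\succeq0$, and its kernel is spanned by the indicator vectors $p_1,p_2$ of the two groups of 12 indices.

The diagonal entries of $B$ equal $1$, its off-diagonal entries equal $-1/11$, and $R$ has entries $\pm1$. So $X^*\in\mathcal Y$, and the active bounds are exactly those between the two groups.

A symmetric $H$ with $HX^*=0$ is a combination of $p_1p_1^\top$, $p_2p_2^\top$ and $W=p_1p_2^\top+p_2p_1^\top$. It lies in $\mathcal L_0$ if and only if it is a multiple of the indefinite matrix $W$. Lemma 4.2 applies, and $C$ has the stated entries when it is close to $X^*$. ∎

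## 5 Conclusions

For the nearest correlation matrix problem and parameters (1.4), the GPRSM has time constant $\mathcal O((\rho+\kappa/\rho)/\theta)$ from the standard start. The same order is attained by starting points near the solution. This explains why both small and large penalties can be harmful, and it gives the computable rule $\rho=\sqrt\kappa$. The proof combines a square-root improvement, valid for arbitrary convex sets under dual quadratic growth, with an energy estimate for each row.

With prescribed entries that have a positive definite completion, chordality decides whether convergence is always linear. The fully bounded model of [6] has sublinear instances. We have not determined the sharp exponents for chordal patterns, or the typical rate of the fully bounded model on random data.
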